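# Linear Bandits and the Price of Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits in dimension $p$ with changing decision sets, when the noise is correlated over time and the learner does not know how fast the correlation fades. For geometrically mixing noise with mixing time $\tau$, the best known regret over $T$ rounds is $\widetilde O(\tau p\sqrt T)$, and it requires knowing $\tau$. We show that the minimax regret is $\widetilde\Theta(\sqrt{p(p+\tau)T})$ and attain it with a deterministic algorithm that does not know $\tau$. Up to logarithmic factors, dependence therefore costs nothing until the mixing time exceeds the dimension. When the dependence at lag $d$ decays like $d^{-r}$, a second algorithm attains the optimal horizon dependence $T^{\max\{1/2,\,1-r\}}$ without knowing $r$. The previous bound never reaches $\sqrt T$ and is vacuous for $r\le1$. Finally, we show that regret can be linear if the decision sets react to past rewards, even when the dependence lasts a single round.

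## 1 Introduction

In a linear bandit, a learner repeatedly chooses a feature vector and observes a noisy linear function of it. The model underlies many methods for recommendation, pricing and adaptive experimentation. Its theory assumes that the noise has mean zero given the past, in which case the optimal regret is $\widetilde\Theta(p\sqrt T)$ (Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020). Real disturbances, however, persist: a news story may favour one product for a week.

Abélès, Clerico, Flynn and Neu (2025) replaced the martingale assumption with a mixing condition, under which the noise can be predicted $d$ rounds ahead only to within a small amount $\phi_d$. Their algorithm is optimistic and ignores its most recent observations. It has regret $\widetilde O(\tau p\sqrt T)$ when $\phi_d=e^{-d/\tau}$, and regret of order $T^{(3+r)/(2+2r)}$ when $\phi_d=d^{-r}$. The delay must be tuned using $\phi$, and the decision sets must be fixed in advance. They leave open whether these two requirements can be removed. The optimal rates were also unknown.

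Dependence causes two separate problems. Nearby observations partly repeat each other, and an action chosen from recent rewards is correlated with its own noise. We handle the first by spreading exploration over time and over directions. We handle the second by updating estimates lazily. Neither remedy needs the mixing rate.

### 1.1 Original contribution

We give results in three increasingly difficult environments.

1. **Rapidly mixing noise.** We obtain regret $\widetilde O(\sqrt{p(p+\tau)T})$ without knowing $\tau$ (Theorem 3), and we prove a matching lower bound (Theorem 4). This is better than the rate $p\sqrt{\tau T}$ suggested by an effective sample size of $T/\tau$. The gain comes from a regression procedure that tolerates arbitrary correlation within a block of observations.
2. **Long memory.** For any mixing sequence, we obtain regret $\widetilde O\big(p\sqrt T\,(1+\sum_{d\le\lceil T/p\rceil}\phi_d/\sqrt d)\big)$, again without knowing $\phi$ (Theorem 6). For $\phi_d=d^{-r}$, this is optimal in both $p$ and $T$ when $r\ge1/2$. When $r<1/2$ it is optimal in $T$, but a factor $\sqrt p$ remains between our bounds.
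3. **Adaptive decision sets.** If the decision set may depend on the previous reward, every algorithm suffers linear regret on some instance, even with $p=2$ and $\phi_2=0$ (Theorem 7).

## 2 Setting

The horizon $T\ge\max\{p,2\}$ is known. In round $t$, the learner sees a nonempty compact set $\mathcal X_t\subset\mathbb R^p$, chooses $X_t\in\mathcal X_t$, and observes
$$Y_t=\langle\theta,X_t\rangle+\varepsilon_t(X_t).$$
The parameter $\theta$ is unknown. The noise $\varepsilon_t(\cdot)$ and the history of play are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. The regret is
$$R_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle\theta,x-X_t\rangle .$$
A variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\nu\xi}\le e^{\nu^2\sigma^2/2}$ for all real $\nu$.

**Assumption 1 (Bounded parameters).** We have $\|\theta\|_2\le1$, and every $\mathcal X_t$ lies in the Euclidean unit ball.

**Assumption 2 (Oblivious decision sets).** The sets $\mathcal X_1,\dots,\mathcal X_T$ are fixed before play. They are revealed one at a time.

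**Assumption 3 (Mixing noise).** There are unknown numbers $1\ge\phi_1\ge\phi_2\ge\dots\ge0$ such that, for all $0\le s<t$ and every $\mathcal F_s$-measurable action $x$,
$$\big|\mathbb E[\varepsilon_t(x)\mid\mathcal F_s]\big|\le\phi_{t-s},$$
and $\varepsilon_t(x)-\mathbb E[\varepsilon_t(x)\mid\mathcal F_s]$ is $1$-sub-Gaussian given $\mathcal F_s$.

This is the condition of Abélès et al. (2025), normalized to unit scale and written so that different actions may have different noise. It holds, for example, if $\varepsilon_t(x)\in[-1,1]$ is a function of $x$ and of a hidden, uniformly ergodic Markov chain, with stationary mean zero for each $x$. Actions chosen from information more recent than $\mathcal F_s$ are not covered by the bound at lag $t-s$.

We fix $\delta\in(0,1)$ and write $\Lambda=\log(8T/\delta)$ and $\|x\|_V^2=x^\top Vx$. The letter $C$ denotes absolute constants, and $\operatorname{clip}$ is projection onto $[-1,1]$. Section 3 treats fast decay of $\phi$, Section 4 treats slow decay, and Section 5 drops Assumption 2. All proofs are in the appendices.

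## 3 Rapidly Mixing Noise

We measure the length of the dependence by
$$\tau_T=\min\{d\ge1:\phi_d\le\sqrt{d/T}\}.$$
We always have $\tau_T\le T$. If $\phi_d\le e^{-d/\tau}$, then $\tau_T\le\lceil\tau\log T\rceil$.

A learner who does not know $\tau_T$ cannot safely stop sampling an action, since a long run of poor rewards may be a single fluctuation. Our algorithm therefore maintains estimates at several accuracies and keeps sampling for each of them throughout the game.

### 3.1 Algorithm

Let $J=\lceil\log_2(T/p)\rceil$. For each *level* $j\in\{0,\dots,J\}$, set
$$N_j=p2^j,\qquad \Delta_j=N_j/\sqrt T .$$
Thus $T\le N_J<2T$. A level is a procedure that receives a set $A$ and does one of two things. It either *requests* an action in $A$, or *predicts* by returning a continuous function $f:A\to[-1,1]$. Algorithm 1 calls the levels from the top down. Ties are broken by a fixed measurable rule.

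> **Algorithm 1: Cascade**
>
> Let $j_0$ be the lowest level in use, initially $0$. In round $t$, set $A_{t,J}=\mathcal X_t$. For $j=J,J-1,\dots,j_0$:
>
> 1. Call level $j$ with $A_{t,j}$.
> 2. If it requests $x$, play $x$, give the reward to this level only, and end the round.
> 3. Otherwise it returns $f_{t,j}$. If $j=j_0$, play a maximizer of $f_{t,j}$ on $A_{t,j}$ and end the round.
> 4. Set $A_{t,j-1}=\{x\in A_{t,j}: f_{t,j}(x)\ge\max_{A_{t,j}}f_{t,j}-\Delta_j\}$.

For the rounds in which level $j$ predicts, define
$$e_{t,j}=\max_{x\in A_{t,j}}|f_{t,j}(x)-\langle\theta,x\rangle|,\qquad \mathcal E_j=\sum_t e_{t,j}^2 .$$
The next proposition shows that an excess error $Q$, shared by all levels and unknown to the learner, costs only about $\sqrt{QT}$.

**Proposition 1.** *Let $\alpha,\beta\ge1$ and $Q\ge0$. Suppose that, on a run of Algorithm 1, every level $j$ makes at most $\alpha T/2^j$ requests and has $\mathcal E_j\le\beta(p^22^j+Q)$. Suppose also that $p^22^{j_0}\le p^2+Q$ throughout. Then*
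$$R_T\le(J+1)\Big[(4\alpha+2\beta)\,p\sqrt T+\sqrt{8\beta(p^2+Q)T}\Big].$$

We need levels with $Q\approx p\tau_T$. The usual analysis of least squares gives only $p^2\tau_T$, because the noise of a whole block can point in one direction. Algorithm 2 weights each block by the *square root* of its design matrix. After whitening, the noise then enters the update through a multiple of a partial isometry, so its direction does not matter.

> **Algorithm 2: Block regression at level $j$**
>
> Split time into consecutive blocks of $N_j$ rounds. Keep two separate states $(V,g)$, one for odd blocks and one for even blocks, both initially $(I,0)$. Let $\lambda=T^{-3}$. In each block, use the state of its parity.
>
> 1. Freeze $\widehat\theta=V^{-1}g$, write $\tilde x=V^{-1/2}x$, and set $G=0$.
> 2. When called with $A$, let $H=(G+\lambda I)^{1/2}$. If some $x\in A$ has $\tilde x^\top H^{-1}\tilde x>\operatorname{tr}(H)/p$, request it and add $\tilde x\tilde x^\top$ to $G$. Otherwise predict $f(x)=\operatorname{clip}\langle\widehat\theta,x\rangle$.
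> 3. At the end of the block, let $Z=G^{1/2}$, $\rho=\operatorname{tr}Z$ and $c=\min\{\rho/p,1/\rho\}$, with $c=0$ if $\rho=0$. Update simultaneously
> $$V\leftarrow V+c\,V^{1/2}ZV^{1/2},\qquad g\leftarrow g+c\,V^{1/2}Z^\dagger\sum_t\tilde X_tY_t .$$
> Here $Z^\dagger$ is the pseudoinverse, and the sum is over this level's requests in the block.

Levels whose blocks are shorter than $\tau_T$ may be unreliable. We detect them by comparison with higher levels, as in the method of Lepski (1991). Let $W=C_0p\Lambda^3$, where $C_0$ is the constant in Proposition 2. At the end of each round, we check each level $j$ in use against each $k>j$. If
$$\sum_{t:\ j\text{ has predicted}}\ \max_{x\in A_{t,j}}\big(f_{t,j}(x)-f_{t,k}(x)\big)^2>4WN_k, \tag{1}$$
we *retire* level $j$ and all levels below it, raising $j_0$ accordingly. We call the resulting algorithm **BlockCascade**.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that the following holds under Assumptions 1–3. Each level of BlockCascade makes at most $C_0p\Lambda$ requests per block. With probability at least $1-\delta$, every level with $N_j\ge\tau_T$ has $\mathcal E_j\le WN_j$.*

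Combining the two propositions gives the main result.

**Theorem 3.** *Under Assumptions 1–3, with probability at least $1-\delta$, BlockCascade has*
$$R_T\le C\Lambda^4\sqrt{p(p+\tau_T)T}.$$

The term $p\sqrt T$ is necessary even with independent standard Gaussian noise. For $T\ge p^2$ and the unit ball as decision set, every algorithm has expected regret at least $p\sqrt T/(16\sqrt3)$ for some $\|\theta\|_2\le1$ (Lattimore and Szepesvári, 2020, Theorem 24.2). The other term is necessary too.

**Theorem 4.** *Fix a sequence $\phi$ and an integer $d\ge1$ with $T\ge pd\max\{1,p\phi_d^2\}$. For every algorithm, even one that knows $\phi$, there is an instance satisfying Assumptions 1–3, with at most two actions per round, on which*
$$\mathbb E R_T\ge\frac{\phi_d}{17}\sqrt{pdT}.$$
*If the algorithm is deterministic, the noise can be taken to be the same for all actions.*

Take $\phi_d=e^{-d/\tau}$ with $\tau\ge1$. Theorem 4 with $d=\lceil\tau\rceil$ and Theorem 3 with $\delta=1/T$ show that the minimax expected regret is
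$$\widetilde\Theta\big(\sqrt{p(p+\tau)T}\big)\qquad\text{for all }T\ge p^2\lceil\tau\rceil .$$

**Computational complexity.** For finite decision sets, a round takes $\widetilde O(p^2|\mathcal X_t|+p^3)$ arithmetic operations. Each level scans its set and performs at most a constant number of eigendecompositions.

## 4 Noise with Long Memory

If $\phi_d=d^{-r}$, then $\tau_T\approx T^{1/(1+2r)}$. Theorem 3 is then sublinear for every $r>0$, but it does not reach $\sqrt T$, because it treats all observations within a block as fully correlated. A finer measure of dependence is
$$\Gamma=\sum_{d=1}^{D}\frac{\phi_d}{\sqrt d},\qquad D=\lceil T/p\rceil .$$
It controls the noise along any sampling plan that is fixed in advance, and its effect shrinks as the samples move apart.

**Proposition 5.** *Let Assumption 3 hold, and let $s\ge0$ and $L\ge1$ be integers. Consider times $s<t_1<\dots<t_n\le s+D$ with $t_{i+1}-t_i\ge L$, actions $x_i$, and weights $a_i$, all $\mathcal F_s$-measurable. Put $\eta_i=\varepsilon_{t_i}(x_i)$ and $b_i=\mathbb E[\eta_i\mid\mathcal F_s]$. Then*
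$$\sum_i b_i^2\le1+\Gamma^2/L,$$
*and, given $\mathcal F_s$, the sum $\sum_ia_i(\eta_i-b_i)$ is $(1+2\Gamma/\sqrt L)\|a\|_2$-sub-Gaussian.*

Each time the learner changes its plan in response to rewards, it incurs the bias term again. If this happens only $\widetilde O(p)$ times, the total bias is no larger than the ordinary fluctuation of a $p$-dimensional estimate. No delay is then needed.

> **Algorithm 3: Lazy ridge regression at level $j$**
>
> Maintain $\bar V=I+\sum X_tX_t^\top$ and $g=\sum X_tY_t$ over this level's requests. Also keep a frozen pair $(V,\widehat\theta)$, initially $(I,0)$. Split time into windows of $2^j$ rounds, and reset $w=1/T$ at the start of each window. When called with $A$:
>
> 1. Let $x$ maximize $\|x\|_{V^{-1}}$ on $A$.
> 2. If $\|x\|_{V^{-1}}\le2w$, predict $f(\cdot)=\operatorname{clip}\langle\widehat\theta,\cdot\rangle$.
> 3. Otherwise request $x$, set $w=\|x\|_{V^{-1}}$, and update $\bar V$ and $g$. If now $\det\bar V>2\det V$, *refresh* by setting $V=\bar V$ and $\widehat\theta=\bar V^{-1}g$.

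**LazyCascade** is Algorithm 1 with these levels. No level is retired, so $j_0=0$ throughout.

**Theorem 6.** *Under Assumptions 1–3, with probability at least $1-\delta$, LazyCascade has*
$$R_T\le C\Lambda^5(1+\Gamma)\,p\sqrt T .$$
*In particular, if $\phi_d\le d^{-r}$, then*
$$R_T=\begin{cases}\widetilde O(p\sqrt T)&\text{if } r\ge1/2,\\ \widetilde O(p^{1/2+r}\,T^{1-r})&\text{if } 0<r<1/2.\end{cases}$$

The first case matches the lower bound for independent noise. In the second case, Theorem 4 with $d=\lfloor T/p\rfloor$ gives $\Omega(p^rT^{1-r})$ for all sufficiently large $T$. The exponent of $T$ is therefore optimal for every $r>0$.

## 5 Adaptive Decision Sets

With martingale noise, the decision sets may depend on the whole history at no cost. This fails with mixing noise. Lazy updates keep the learner from reacting to recent noise, but the environment can react to it by choosing which actions to offer.

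**Theorem 7.** *Let $p=2$, $\phi_1=1/2$ and $\phi_d=0$ for $d\ge2$. There are two instances satisfying Assumptions 1 and 3, in which $\mathcal X_t$ is a function of $Y_{t-1}$ alone, such that every algorithm has $\mathbb ER_T\ge(T-1)/4$ on one of them.*

## 6 Related Work

The closest work is that of Abélès et al. (2025), with which Table 1 compares our results. They write the noise as a single sequence. Their algorithm bases each action on delayed data, so the approach also covers action-dependent noise. Our upper bounds apply to both forms, and Theorem 4 applies to both for deterministic algorithms such as theirs and ours.

For randomized algorithms, Theorems 4 and 7 use action-dependent noise, and they must. If a bounded disturbance is shared by all actions and independent of the learner's current randomization, the semiparametric algorithm of Krishnamurthy et al. (2018) has regret $\widetilde O(p\sqrt T)$ on finite decision sets without any mixing assumption.

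| | Needs $\phi$ | $\phi_d=e^{-d/\tau}$ | $\phi_d=d^{-r}$, $r\ge\frac12$ | $\phi_d=d^{-r}$, $r<\frac12$ |
|---|---|---|---|---|
| Abélès et al. (2025) | yes | $\tau p\sqrt T$ | $T^{(3+r)/(2+2r)}$ (†) | vacuous |
| Theorems 3 and 6 | no | $\sqrt{p(p+\tau)T}$ | $p\sqrt T$ | $p^{1/2+r}T^{1-r}$ |
| Lower bounds | | $\sqrt{p(p+\tau)T}$ | $p\sqrt T$ | $p^rT^{1-r}$ |

*Table 1: Regret up to logarithmic factors. (†) Dependence on $p$ omitted; sublinear only for $r>1$.*

Action-dependent mixing noise is standard in restless bandits. Grünewälder and Khaleghi (2019) and Zadorozhnyi et al. (2019) study finitely many fixed arms, and Khaleghi (2024) studies a linear model with a fixed action set. These algorithms are tuned with bounds on the mixing rate. The threshold $r=1/2$ and the exponent $1-r$ already appear for finitely many arms in Zadorozhnyi et al. (2019).

Several of our tools have earlier sources. Elimination through levels with separate data goes back to Auer (2002) and Chu et al. (2011), and Takemura et al. (2021) showed that it tolerates unknown misspecification. Continued sampling of apparently poor actions is used against corruptions by Gupta et al. (2019). The trace of a matrix square root is the potential of full-matrix AdaGrad (Duchi et al., 2011). Refreshing when a determinant doubles, and the mixture argument in Appendix B, follow Abbasi-Yadkori et al. (2011). Maran and Restelli (2026) use infrequent updates to keep a learner's actions from correlating with a dependent process, which is their role in Theorem 6. Proposition 5 is a weighted form of the dyadic martingale approximation of Peligrad et al. (2007).

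## 7 Conclusions

Under geometric mixing, the minimax regret of linear bandits is $\widetilde\Theta(\sqrt{p(p+\tau)T})$. Under algebraic mixing, its exponent in $T$ is $\max\{1/2,1-r\}$. In both cases, the rate of decay need not be known. Some restriction on adaptive decision sets is necessary.

**Future works.** We have not determined the dependence on $p$ when $r<1/2$. Our two guarantees also use different regression procedures, and a single algorithm attaining the better of the two would be desirable. We have not optimized the logarithmic factors.

## Appendix A. Proofs from Section 3

We use the following standard facts.

- A sum of $\sigma_i$-sub-Gaussian variables is $(\sum_i\sigma_i)$-sub-Gaussian, whatever their dependence. This follows from Hölder's inequality.
- If a martingale starts at zero and has conditionally $\sigma_i$-sub-Gaussian increments, with $\sigma_i$ predictable and $\sum_i\sigma_i^2\le v$, then it ever exceeds $\sqrt{2v\log(1/\delta')}$ with probability at most $\delta'$. This follows from Ville's inequality.
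- The matrix square root is operator monotone. The map $G\mapsto\operatorname{tr}G^{1/2}$ is concave, with gradient $\frac12G^{-1/2}$ at $G\succ0$.

### Proof of Proposition 1

Write $v(A)=\max_{x\in A}\langle\theta,x\rangle$. Consider a round in which a level $j>j_0$ predicts, and put $h_{t,j}=(2e_{t,j}-\Delta_j)_+$.

If a best action of $A_{t,j}$ is removed, the maximizer of $f_{t,j}$ has true value at least $v(A_{t,j})+\Delta_j-2e_{t,j}$, and this maximizer survives. In all cases, therefore,
$$v(A_{t,j-1})\ge v(A_{t,j})-h_{t,j}.$$
Moreover, every $x\in A_{t,j-1}$ satisfies
$$\langle\theta,x\rangle\ge v(A_{t,j})-\Delta_j-2e_{t,j}\ge v(A_{t,j})-2\Delta_j-h_{t,j}.$$

Since $\Delta_{j+1}=2\Delta_j$, a round that ends with a request by level $j<J$ has regret at most $4\Delta_j+\sum_{k>j}h_{t,k}$. This also holds for $j=J$, because $4\Delta_J\ge2$. A round that ends with the greedy action has regret at most $2e_{t,j_0}+\sum_{k>j_0}h_{t,k}$.

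We now sum the contributions of a fixed level $j$. Its requests contribute at most $4\Delta_j\cdot\alpha T/2^j=4\alpha p\sqrt T$. For its predictions there are two cases.

- If $p^22^j\le p^2+Q$, then $\mathcal E_j\le2\beta(p^2+Q)$. Each prediction contributes at most $2e_{t,j}$. By Cauchy–Schwarz, the total is at most $\sqrt{8\beta(p^2+Q)T}$.
- Otherwise $j>j_0$ throughout, and $\mathcal E_j\le2\beta p^22^j$. Since $h_{t,j}\le e_{t,j}^2/\Delta_j$, the total is at most $\mathcal E_j/\Delta_j\le2\beta p\sqrt T$.

Summing over the $J+1$ levels proves the claim. ∎

### Proof of Proposition 2

Fix a level $j$ and write $N=N_j$. If a block is cut short by the horizon or by retirement, we perform its final update in the analysis, using the requests made so far. The argument does not depend on the threshold in (1), so there is no circularity in the choice of $C_0$.

**Step 1: requests per block.** Since $V\succeq I$, we have $\|\tilde x\|_2\le1$ and $\lambda I\preceq H^2\preceq(T+\lambda)I$. Consider a request $x$ that changes $H$ to $H'$, so that $H'^2=H^2+\tilde x\tilde x^\top$.

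If $\tilde x^\top H^{-2}\tilde x>1$, then $\det H^2$ at least doubles. This happens at most $p\log_2(1+T/\lambda)$ times in a block.

Otherwise $H'^2\preceq2H^2$, and hence $H'\preceq\sqrt2H$. Concavity and the request rule give
$$\operatorname{tr}H'-\operatorname{tr}H\ge\tfrac12\tilde x^\top H'^{-1}\tilde x\ge\tfrac1{2\sqrt2}\tilde x^\top H^{-1}\tilde x\ge\frac{\operatorname{tr}H}{3p}.$$
The trace is nondecreasing and stays between $p\sqrt\lambda$ and $p\sqrt{T+\lambda}$, so this case occurs at most $Cp\Lambda$ times. Each block therefore contains at most $\mu p$ requests, where $\mu=C\Lambda$.

**Step 2: total weight of the updates.** Fix one parity. For a block $b$ of that parity, let $V_b$ and $\widehat\theta_b$ be the values at its start, and let $G_b,Z_b,\rho_b,c_b$ be the values at its end. Define
$$B_b=c_bZ_b,\qquad \kappa_b=\operatorname{tr}B_b=\min\{\rho_b^2/p,\,1\}.$$
Then
$$0\preceq B_b\preceq I,\qquad c_b^2\le\kappa_b/p,\qquad V_{b+2}=V_b^{1/2}(I+B_b)V_b^{1/2}. \tag{2}$$

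If the block has $n_b$ requests, then $G_b\preceq n_bV_b^{-1}$. Hence $Z_b\preceq\sqrt{n_b}\,V_b^{-1/2}$ and $c_b\le\rho_b/p\le\sqrt{n_b}$. It follows that $V_{b+2}\preceq V_b+n_bV_b^{1/2}$, and so $\|V_{b+2}\|^{1/2}\le\|V_b\|^{1/2}+n_b/2$ in operator norm. Thus $\|V_b\|\le(1+T)^2$ for all $b$.

Since $\log\det(I+B_b)\ge\log(1+\kappa_b)\ge\kappa_b/2$, telescoping gives, on every run,
$$\sum_b\kappa_b\le K:=4p\log(1+T). \tag{3}$$

**Step 3: each block is determined one block ahead.** Let $\mathcal G_b=\mathcal F_{\max\{b-2,0\}N}$. We claim that the times and actions of all requests of level $j$ in block $b$ are $\mathcal G_b$-measurable.

Levels below $j$ have no effect on levels $k\ge j$. Rewards affect the requests, predictions and retirements of the levels $k\ge j$ only through their frozen estimates. In a round $t\le bN$, the estimate of level $k$ uses rewards only up to time $(\lceil t/N_k\rceil-2)N_k$.

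The number $(\lceil t/N_k\rceil-1)N_k$ is a multiple of $N$ smaller than $t$, so it is at most $(b-1)N$. Subtracting $N_k\ge N$ shows that these estimates use no reward after time $(b-2)N$. The decision sets are fixed in advance, so the claim follows.

**Step 4: the potential.** Assume from now on that $N\ge\tau_T$, so that $\phi_N\le\sqrt{N/T}$. Put
$$u_b=V_b^{1/2}(\widehat\theta_b-\theta),\qquad P_b=\|u_b\|_2^2,\qquad q_b=u_b^\top B_bu_b .$$
In the first block of each parity, $P_b=\|\theta\|_2^2\le1$.

Let $\boldsymbol\varepsilon_b$ be the vector of noises at the requests of block $b$. Let $U_b$ be the matrix whose columns are the corresponding vectors $Z_b^\dagger\tilde X_t$. The matrix $U_bU_b^\top=Z_b^\dagger G_bZ_b^\dagger$ is an orthogonal projection, so $\|U_b\|\le1$.

Since $Z_b^\dagger G_b=Z_b$, the update adds $V_b^{1/2}z_b$ to $g-V\theta$, where $z_b=c_bU_b\boldsymbol\varepsilon_b$. By (2) and the inequality $(I+B_b)^{-1}\preceq I-B_b/2$,
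$$P_{b+2}=(u_b+z_b)^\top(I+B_b)^{-1}(u_b+z_b)\le P_b-\tfrac12q_b+2\langle a_b,\boldsymbol\varepsilon_b\rangle+\|z_b\|_2^2, \tag{4}$$
where $a_b=c_bU_b^\top(I+B_b)^{-1}u_b$. By Step 3, $a_b$ is $\mathcal G_b$-measurable. By Step 1 and (2),
$$\|a_b\|_1^2\le\mu\kappa_bP_b,\qquad \|z_b\|_2^2\le\mu\kappa_b\max_t\varepsilon_t(X_t)^2. \tag{5}$$

Set $\bar P=C_1p\Lambda^3$, with $C_1\ge4$ to be chosen, and let $\chi_b=\mathbf 1\{P_b\le\bar P\}$. We bound three sums.

*Quadratic term.* The action $X_t$ is $\mathcal F_{t-1}$-measurable. Assumption 3 and a union bound give $\max_t|\varepsilon_t(X_t)|\le1+\sqrt{2\Lambda}$ with probability at least $1-\delta/2$. On this event, (3) and (5) give $\sum_b\|z_b\|_2^2\le Cp\Lambda^3$.

*Conditional means.* Every coordinate of $\mathbb E[\boldsymbol\varepsilon_b\mid\mathcal G_b]$ is at most $\phi_N$ in absolute value if $b\ge2$, and at most $1$ if $b=1$. There are at most $T/N$ blocks with $b\ge2$. By (3), (5) and Cauchy–Schwarz,
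$$\sum_b\chi_b\big|\langle a_b,\mathbb E[\boldsymbol\varepsilon_b\mid\mathcal G_b]\rangle\big|\le\sqrt{\mu\bar P}\,\big(1+\phi_N\sqrt{KT/N}\big)\le\sqrt{\mu\bar P}\,(1+\sqrt K).$$

*Centered term.* The variable $\chi_b\langle a_b,\boldsymbol\varepsilon_b-\mathbb E[\boldsymbol\varepsilon_b\mid\mathcal G_b]\rangle$ is $\mathcal G_{b+2}$-measurable. Given $\mathcal G_b$, it is $\chi_b\|a_b\|_1$-sub-Gaussian. The squares of these parameters sum to at most $\mu K\bar P$. Hence, with probability at least $1-\delta/(4(J+1))$, all partial sums of these variables are at most $C\sqrt{\mu K\bar P\Lambda}$.

With probability at least $1-\delta$, these bounds hold for both parities and all levels with $N_j\ge\tau_T$. Work on this event. Suppose that $P_{b'}\le\bar P$ for all blocks $b'\le b$ of the fixed parity. Summing (4) gives
$$P_{b+2}+\tfrac12\sum_{b'\le b}q_{b'}\le1+C\sqrt{p\Lambda^3\bar P}+Cp\Lambda^3\le\bar P,$$
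provided that $C_1$ is a large enough absolute constant. By induction,
$$P_b\le\bar P\ \text{ for all }b,\qquad\sum_bq_b\le2\bar P. \tag{6}$$

**Step 5: prediction errors.** Suppose that level $j$ predicts in round $t$ of block $b$. The current matrix $H$ satisfies $H\preceq(G_b+\lambda I)^{1/2}\preceq Z_b+\sqrt\lambda I$. No action meets the request rule, so every $x\in A_{t,j}$ satisfies
$$\begin{aligned}\langle\widehat\theta_b-\theta,x\rangle^2=\langle u_b,\tilde x\rangle^2&\le(u_b^\top Hu_b)\,\frac{\operatorname{tr}H}p\\&\le\big(u_b^\top Z_bu_b+\sqrt\lambda P_b\big)\Big(\frac{\rho_b}p+\sqrt\lambda\Big)\le\frac{\rho_b}p\,u_b^\top Z_bu_b+\frac{3\bar P}T .\end{aligned}$$
The last step uses $\rho_b/p\le\|Z_b\|\le\sqrt T$ and $\lambda=T^{-3}$.

If $\rho_b^2\le p$, the first term on the right equals $q_b$. Otherwise $\kappa_b=1$, and clipping ensures $e_{t,j}^2\le4\kappa_b$. In both cases $e_{t,j}^2\le q_b+4\kappa_b+3\bar P/T$. Summing over both parities and using (3), (6) and $K\le\bar P$, we obtain
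$$\mathcal E_j\le2N(2\bar P+4K)+3\bar P\le15\bar PN .$$
Choosing $C_0\ge15C_1$, and large enough for Step 1, completes the proof. ∎

### Proof of Theorem 3

Work on the event of Proposition 2. Let $j^*$ be the lowest level with $N_{j^*}\ge\tau_T$. It exists because $N_J\ge T$. Either $j^*=0$ or $N_{j^*}<2\tau_T$.

Whenever level $j$ predicts, every level $k>j$ has predicted in the same round, and $A_{t,j}\subseteq A_{t,k}$. For $j^*\le j<k$, the left side of (1) is therefore at most $2\mathcal E_j+2\mathcal E_k\le4WN_k$. No level $j\ge j^*$ is retired, so $j_0\le j^*$ throughout.

Now let $j<j^*$. The left side of (1) with $k=j^*$ increases by at most $4$ per round, and level $j$ is retired once it exceeds $4WN_{j^*}$. Hence
$$\mathcal E_j\le2(4WN_{j^*}+4)+2\mathcal E_{j^*}\le18WN_{j^*}.$$

Every level thus satisfies $\mathcal E_j\le18C_0\Lambda^3(p^22^j+2p\tau_T)$, and $p^22^{j_0}\le p^2+2p\tau_T$. Since $N_j<2T$, level $j$ makes at most $C_0p\Lambda\lceil T/N_j\rceil\le3C_0\Lambda T/2^j$ requests. Proposition 1 applies with $\alpha=3C_0\Lambda$, $\beta=18C_0\Lambda^3$ and $Q=2p\tau_T$. As $J+1\le C\Lambda$, the theorem follows. ∎

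### Proof of Theorem 4

Let $n=\lfloor T/(pd)\rfloor$, so that $n\ge T/(2pd)$. Put $a=\phi_d/2$ and $u=1/(4\sqrt n)$. For signs $\varsigma\in\{\pm1\}^p$, set $\theta=au\varsigma$. Then $\|\theta\|_2^2=p\phi_d^2/(64n)\le1$.

Divide the first $pnd$ rounds into $p$ phases, each made of $n$ blocks of $d$ rounds. In phase $k$, offer $\{\pm\mathbf e_k\}$, where $\mathbf e_k$ is the $k$th basis vector, and identify an action with its sign $x$. In the remaining rounds, offer $\{0\}$ with no noise. Each block of phase $k$ has an independent coin $\omega\in\{\pm1\}$ with mean $u\varsigma_k$. The coin enters the filtration in the first round of its block.

**Arbitrary algorithms.** Let action $x$ have reward $a\omega x$ throughout the block. The noise $ax(\omega-u\varsigma_k)$ is bounded by $\phi_d$ and has mean zero given any time before the block. Two rounds of the same block are at a lag $\ell<d$, where $\phi_\ell\ge\phi_d$. Hoeffding's lemma gives the sub-Gaussian condition. Thus Assumption 3 holds.

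Draw $\varsigma$ uniformly. The learner's actions are functions of the coins and of its own randomness. Only the $n$ coins of phase $k$ have a law that depends on $\varsigma_k$. The Kullback–Leibler divergence between their two possible laws is
$$nu\log\frac{1+u}{1-u}\le\frac83nu^2=\frac16 .$$
By Pinsker's inequality, their total variation distance is below $1/3$. In every round of phase $k$, the learner therefore chooses the wrong sign with probability at least $1/3$, at a cost of $2au$. For some $\varsigma$,
$$\mathbb ER_T\ge\frac{2au}3\,pnd=\frac{\phi_d}{12}\,pd\sqrt n\ge\frac{\phi_d}{17}\sqrt{pdT}.$$

**Deterministic algorithms and common noise.** Keep the same coins and parameters. Given the earlier coins, we define the rewards of a block recursively, simulating the algorithm under both values of the current coin. Let $x_t^+$ and $x_t^-$ be its actions in the two simulations, and put
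$$m_t=\frac{x_t^++x_t^-}2,\qquad m_t'=\frac{x_t^+-x_t^-}2,\qquad y_t=a\omega m_t+au^2m_t'.$$
Each simulation receives $y_t$, evaluated at its own value of $\omega$. Define the noise of every action to be
$$\varepsilon_t=y_t-au\varsigma_k(m_t+\omega m_t').$$

By induction, the actual action is $m_t+\omega m_t'$ and the actual reward is $y_t$. The numbers $m_t$ and $m_t'$ are determined before the block. Since $\mathbb E\omega=u\varsigma_k$, the noise has mean zero given any time before the block. Exactly one of $m_t,m_t'$ is nonzero, so $|\varepsilon_t|\le2a=\phi_d$. Assumption 3 follows as before.

The rewards are again functions of the coins that do not involve $\varsigma$. The same testing argument gives the same bound. ∎

## Appendix B. Proofs from Section 4

### Proof of Proposition 5

We condition on $\mathcal F_s$, so the times, actions and weights may be treated as fixed.

**Conditional means.** Monotonicity of $\phi$ gives $\sqrt d\,\phi_d\le\Gamma$ for $d\le D$. Hence $\sum_{d\le D}\phi_d^2\le\Gamma^2$. We have $|b_1|\le1$, and $|b_i|\le\phi_{(i-1)L}$ for $i\ge2$. Using monotonicity again,
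$$\sum_ib_i^2\le1+\frac1L\sum_{d\le D}\phi_d^2\le1+\frac{\Gamma^2}L .$$

**Centered sum.** Let $\mathcal H_i=\mathcal F_{t_i}$ for $i\ge1$, and $\mathcal H_i=\mathcal F_s$ for $i\le0$. Telescoping gives
$$\eta_i-b_i=\big(\eta_i-\mathbb E[\eta_i\mid\mathcal H_{i-1}]\big)+\sum_{k\ge0}\xi_{i,k},\qquad \xi_{i,k}=\mathbb E[\eta_i\mid\mathcal H_{i-2^k}]-\mathbb E[\eta_i\mid\mathcal H_{i-2^{k+1}}].$$
The first terms are conditionally $1$-sub-Gaussian martingale differences. Their weighted sum is $\|a\|_2$-sub-Gaussian.

Fix $k$. If $i\le2^k$, then $\xi_{i,k}=0$. Otherwise $2^kL\le D$, and $|\mathbb E[\eta_i\mid\mathcal H_{i-2^k}]|\le\phi_{2^kL}$. By Hoeffding's lemma, $\xi_{i,k}$ is $\phi_{2^kL}$-sub-Gaussian given $\mathcal H_{i-2^{k+1}}$. It is also $\mathcal H_{i-2^k}$-measurable.

Along each residue class of $i$ modulo $2^k$, the variables $\xi_{i,k}$ are therefore martingale differences. The weighted sum over one class is sub-Gaussian with parameter $\phi_{2^kL}$ times the Euclidean norm of the weights in that class. Adding the $2^k$ classes and applying Cauchy–Schwarz shows that $\sum_ia_i\xi_{i,k}$ is $2^{k/2}\phi_{2^kL}\|a\|_2$-sub-Gaussian.

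Finally, $\sqrt m\,\phi_m\le2\sum_{m/2<d\le m}\phi_d/\sqrt d$ for every integer $m\ge1$. For $m=2^kL$ these ranges of $d$ are disjoint, so
$$\sum_{k:\,2^kL\le D}2^{k/2}\phi_{2^kL}\le\frac{2\Gamma}{\sqrt L}.$$
Adding the sub-Gaussian parameters completes the proof. ∎

### Proof of Theorem 6

Fix a level $j$, and put $L=2^j$ and $h=\lceil\log_2T\rceil$.

**Step 1: requests and widths.** Each request more than doubles $w$, and $1/T\le w\le1$. Each window thus contains at most $h$ requests. As $L<2T$, the level makes at most $3hT/L$ requests in total.

Just before a request, $V\preceq\bar V$ and $\det\bar V\le2\det V$, which imply $\bar V\preceq2V$. Hence
$$\|X_t\|_{V^{-1}}^2\le2\|X_t\|_{\bar V^{-1}}^2\le4\log\big(1+\|X_t\|^2_{\bar V^{-1}}\big).$$
The logarithm is the increase of $\log\det\bar V$. The squared widths $\|X_t\|_{V^{-1}}^2$ of all requests therefore sum to at most $4p\log(1+T)$.

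In a prediction round, the current value $w_t$ is either $1/T$ or the width of a request in the same window. Summing over these rounds,
$$\sum_tw_t^2\le\frac1T+4Lp\log(1+T)\le CLp\Lambda . \tag{7}$$

**Step 2: segments.** Cut time after every round in which any level refreshes, and after every multiple of $D$. Each level refreshes at most $p\log_2(1+T)$ times. This gives at most
$$M=p+(J+1)p\log_2(1+T)\le Cp\Lambda^2$$
segments, each of length at most $D$.

Rewards affect decisions only through refreshes, and the refresh rule depends only on the requested actions. By Assumption 2, if a segment begins after round $s$, then its end, its actions and the levels requesting them are all $\mathcal F_s$-measurable. The time $s$ is a stopping time, and we apply Proposition 5 separately for each of its values.

Group the requests of level $j$ in a segment by the parity of their window and their rank within that window. This gives at most $2h$ classes. Within a class, consecutive times are at least $L$ apart.

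For a request in round $t$, let $b_t$ be the conditional mean of its noise at the start of its segment, and let $\xi_t=\varepsilon_t(X_t)-b_t$. Applying Proposition 5 to each class of each segment gives
$$\sum_tb_t^2\le2hM(1+\Gamma^2/L), \tag{8}$$
where the sum is over all requests of level $j$. Adding the sub-Gaussian parameters of the classes also shows the following. For weights $a_t$ known at the start of a segment, the sum of $a_t\xi_t$ over that segment is conditionally $\gamma\|a\|_2$-sub-Gaussian, where
$$\gamma=\sqrt{2h}\,(1+2\Gamma/\sqrt L).$$

**Step 3: estimation error.** Let $S_i=\sum X_t\xi_t$ and $\bar V_i=I+\sum X_tX_t^\top$, with both sums over the requests of level $j$ in the first $i$ segments. By Step 2, for every $v\in\mathbb R^p$,
$$\exp\Big(\langle v,S_i\rangle-\frac{\gamma^2}2v^\top(\bar V_i-I)v\Big)$$
is a nonnegative supermartingale in $i$, with initial value $1$. Averaging over $v\sim\mathcal N(0,\gamma^{-2}I)$ shows that the same is true of
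$$(\det\bar V_i)^{-1/2}\exp\Big(\frac{\|S_i\|^2_{\bar V_i^{-1}}}{2\gamma^2}\Big).$$
By Ville's inequality, with probability at least $1-\delta/(J+1)$,
$$\|S_i\|^2_{\bar V_i^{-1}}\le\gamma^2\Big(p\log(1+T)+2\log\frac{J+1}\delta\Big)\qquad\text{for all }i. \tag{9}$$

A refresh of level $j$ occurs at the end of some segment $i$. At that time $V=\bar V_i$ and
$$V(\widehat\theta-\theta)=S_i+\sum_tX_tb_t-\theta .$$
Since $V\succeq\sum_tX_tX_t^\top$, we have $\|\sum_tX_tb_t\|^2_{V^{-1}}\le\sum_tb_t^2$. Also $\|\theta\|_{V^{-1}}\le1$. By (8) and (9), the frozen pair satisfies
$$\|\widehat\theta-\theta\|_V^2\le Cp\Lambda^3(1+\Gamma^2/L) \tag{10}$$
after every refresh. The bound also holds for the initial pair $(I,0)$.

**Step 4: regret.** In a prediction round, $e_{t,j}\le2w_t\|\widehat\theta-\theta\|_V$. Combining (7) and (10), and taking a union bound over the levels, we obtain with probability at least $1-\delta$
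$$\mathcal E_j\le C\Lambda^4\big(p^22^j+p^2\Gamma^2\big)\qquad\text{for all }j .$$
Proposition 1, with $\alpha=3h$, $\beta=C\Lambda^4$, $Q=p^2\Gamma^2$ and $j_0=0$, gives the general bound.

If $\phi_d\le d^{-r}$, then $\Gamma\le(1+\log D)\max\{1,D^{1/2-r}\}$. Since $D\le2T/p$, the two special cases follow. ∎

## Appendix C. Proofs from Section 5

### Proof of Theorem 7

Let $\omega_1,\omega_2,\dots$ be independent uniform signs, with $\omega_t$ entering the filtration in round $t$. For $\varsigma\in\{\pm1\}$, set $\theta=(\varsigma/2,0)$. For $x=(x_1,x_2)$ in the unit ball, define
$$\varepsilon_1(x)=\frac{\omega_1}4,\qquad \varepsilon_t(x)=\frac{\omega_t}4-\varsigma\,x_1x_2\,\omega_{t-1}\quad(t\ge2).$$
The noise is bounded by $3/4$. Its conditional mean is at most $1/2$ in absolute value at lag one, and zero at every larger lag. Assumption 3 therefore holds on the whole unit ball.

Offer $\mathcal X_1=\{0\}$. For $t\ge2$, offer
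$$\mathcal X_t=\big\{\big(\pm\tfrac12,\ \tfrac12\operatorname{sign}Y_{t-1}\big)\big\}.$$

We claim that $Y_t=\omega_t/4$ for all $t$. This is clear for $t=1$. If it holds for $t-1$, then both available actions have $x_2=\omega_{t-1}/2$, and so
$$Y_t=\frac{\varsigma x_1}2+\frac{\omega_t}4-\frac{\varsigma x_1}2=\frac{\omega_t}4 .$$

The rewards and decision sets thus have the same law in both instances, and so do the learner's actions. In each round $t\ge2$, the chosen action has regret $1/2$ in one instance and $0$ in the other. The two expected regrets sum to $(T-1)/2$, so one of them is at least $(T-1)/4$. ∎
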